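# Misclassification under Bounded Curvature: Exact Worst-Case Asymptotics and a Packing Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A data point at distance at least $\delta$ from the smooth decision boundary of a binary classifier is perturbed uniformly in the unit ball of $\mathbb R^d$. Inside that ball, the principal curvatures of the boundary are at most $\kappa$ in absolute value. How large can the probability of misclassification be? Let $q_d$ be its value when the boundary is a single sphere of radius $1/\kappa$ that encloses the point at distance $\delta$. We fix $0<\delta<1$ and $0\le\kappa<2\delta/(1+\delta^2)$, so that $q_d$ is exponentially small, and let $d\to\infty$. The answer depends on an explicit angle $\gamma(\delta,\kappa)$. If $\gamma>\pi/4$ and $N^*=1+1/|\cos2\gamma|$ is not an integer, the worst case is $(\lfloor N^*\rfloor+o(1))q_d$. If $\gamma<\pi/4$, it exceeds $q_d$ by an exponential factor. For $\kappa=0$, the ratio to $q_d$ is within a factor $O(d^2)$ of the size of an optimal spherical code.

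## 1 Introduction

A classifier that is easily fooled by a targeted perturbation will often tolerate a much larger random one. The usual explanation is geometric. In high dimension a random vector is almost orthogonal to the direction of the nearest boundary point, so it is harmless unless the boundary bends around to meet it. How much protection does a bound on the curvature really give?

The report [14] studies this question through Weyl's tube formula. For noise of radius $\sigma$, its Theorem 3.6 bounds the probability of misclassification by

$$\frac{\operatorname{vol}(\mathcal M')}{\lambda^*\operatorname{vol}(\mathbb B(0,1))\,d\,\sigma^d}\Big[(1+\lambda^*(\sigma-\delta))^d-1\Big].\tag{1.1}$$

Here $\mathcal M'$ is the nearby part of the boundary, and $\lambda^*$ is the largest ratio of the Hessian to the gradient on $\mathcal M'$. As [14] observes, the area $\operatorname{vol}(\mathcal M')$ is hard to compute. We look for the best bound that uses only the margin, the noise radius and the curvature.

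Earlier bounds that avoid the area assume more. Fawzi, Moosavi-Dezfooli and Frossard [3] define curvature through balls inscribed in the class regions. They show that random noise of size about $\sqrt d\,\delta$ is tolerated when this curvature is $O(1/(d\delta))$. Franceschi, Fawzi and Fawzi [5] assume that the boundary lies locally between two nearby parallel hyperplanes. In both cases the nearest piece of the boundary controls all the others. Lotz [10] and Lezeau and Lotz [9] bound tube volumes through the degree or Pfaffian format of a defining function.

A bound on principal curvatures, which is what $\lambda^*$ supplies, allows the boundary to have any number of pieces. We prove that in one region of the parameters a specific number of them matter and all the rest are negligible. This number runs through $2,3,4,\dots$ and diverges on a critical curve. Beyond that curve, exponentially many pieces can each contribute as much as the nearest one.

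The proof draws on classical ideas. Lagunov [8] studied how separate pieces of a surface of bounded curvature can crowd around a point. The enlargement by $\sqrt2$ in our upper bound comes from Blichfeldt [1] and Rankin [12]. Our examples generalize the tube of radius $1$ around a circular arc of radius $2$, which has curvature at most $1$ (see [6]).

## 2 Theory

This section fixes the notation and collects the facts about codes and hypersurfaces that we need.

### 2.1 Preliminaries

We place the data point at the origin and rescale to $\sigma=1$. For a general radius, replace $(\delta,\kappa)$ by $(\delta/\sigma,\kappa\sigma)$. Let $\mathbb B$ be the open unit ball of $\mathbb R^d$, $d\ge3$, and let $X$ be uniform in $\mathbb B$. Positive constants $c,C$ never depend on $d$ or on the classifier.

**Definition 2.1.** A function $g\in C^\infty(\mathbb B)$ is *admissible* if $g>0$ on $\mathbb B(0,\delta)$, zero is a regular value of $g$, and the principal curvatures of $\Sigma=g^{-1}(0)$ lie in $[-\kappa,\kappa]$. Put

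$$P_d=\sup\{\mathbb P(g(X)<0): g\text{ admissible}\}.$$

The curvature condition holds in particular if $\|\nabla^2g\|_{\rm op}\le\kappa|\nabla g|$ on $\Sigma$. We abbreviate this stronger condition as $\lambda^*\le\kappa$.

Throughout, $0<\delta<1$ and $0\le\kappa<2\delta/(1+\delta^2)$. Define $\beta\in(0,\pi/2)$ by

$$\cos\beta=\frac{2\delta-\kappa(1+\delta^2)}{2(1-\kappa\delta)}.$$

Suppose that $\kappa>0$, and let $R=1/\kappa>1$. For a unit vector $u$ and $\vartheta\in(0,\pi/2)$, put

$$m(\vartheta)=\sqrt{R^2-\sin^2\vartheta}-\cos\vartheta,\qquad D(u,\vartheta)=\mathbb B(-m(\vartheta)u,R),\qquad \mathcal C(u,\vartheta)=\mathbb B\setminus D(u,\vartheta).$$

The boundary of $D(u,\vartheta)$ meets the unit sphere at angle $\vartheta$ from $u$. The function $m$ is increasing, takes values in $(R-1,R)$, and satisfies $m(\beta)=R-\delta$.

Write points as $tu+\rho w$, where $\rho\ge0$ and $w\perp u$ is a unit vector. The cap $\mathcal C(u,\vartheta)$ is the part of $\mathbb B$ where

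$$t\ge F_\vartheta(\rho):=\sqrt{R^2-\rho^2}-m(\vartheta).$$

Its points satisfy $t>\cos\vartheta$ and $\rho<\sin\vartheta$. The probability of the cap $\mathcal C(u,\beta)$ is

$$q_d=\int_0^{\sin\beta}\omega_d(\rho)\,d\rho,\qquad \omega_d(\rho)=b_d\,\rho^{d-2}\Big(\sqrt{1-\rho^2}-F_\beta(\rho)\Big),\tag{2.1}$$

where the normalizing constant $b_d$ has order $d^{3/2}$. Hence $q_d=(\sin\beta)^{d+o(d)}$. For $\kappa=0$ we put $q_d=\mathbb P(\langle X,u\rangle\ge\delta)$, which obeys the same estimate.

### 2.2 Spherical codes

Let $A(d,\theta)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise angles at least $\theta$. We use three standard facts (see [12] for the first two).

- Among any $N+1$ unit vectors, two have inner product at least $-1/N$. The regular simplex attains this value.
- $A(d,\pi/2)=2d$.
- For fixed $\theta<\pi/2$, a greedy choice shows that $A(d,\theta)$ grows exponentially.

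The next lemma is a standard comparison, of the kind found in [13, 2].

**Lemma 2.2.** For $0<\vartheta\le\alpha<\pi/2$,

$$A(d,2\vartheta)\le\pi d\,(\sin\alpha/\sin\vartheta)^{d-1}A(d,2\alpha).$$

For $\lambda\ge1$, a closed ball of radius $\lambda\sqrt2\,s$ in $\mathbb R^d$ contains at most $2\pi(d+1)^2\lambda^d$ points with pairwise distances at least $2s$.

*Proof.* Let $\Theta=\arcsin(\sin\vartheta/\sin\alpha)$. The angle between a uniform unit vector and a fixed one has density at least $\pi^{-1}\sin^{d-2}$. Hence some spherical cap of radius $\Theta$ contains a fraction at least $\sin^{d-1}\Theta/(\pi d)$ of a given code. On this cap, the map

$$\big(\sqrt{1-|\xi|^2},\ \xi\big)\mapsto\big(\sqrt{1-|\xi|^2/\sin^2\Theta},\ \xi/\sin\Theta\big)$$

multiplies distances by at least $1/\sin\Theta$. This proves the first claim. For the second, lift the points to the hemisphere over the ball in $\mathbb R^{d+1}$ and take $\alpha=\pi/4$. □

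### 2.3 The sheets of a decision boundary

Let $g$ be admissible. We call a component $S$ of $\Sigma$ a *sheet*. By the Jordan–Brouwer theorem, $\mathbb B\setminus S$ has two components. The one that does not contain the origin is the *far side* $E$. Let $\nu$ be the unit normal pointing into $E$, let $z$ be a point of $S$ nearest to the origin, and call $u=z/|z|$ the *axis* of $S$.

Sheets are disjoint and connected, so any two far sides are nested or disjoint. If $g(x)<0$, a generic path from $0$ to $x$ crosses some sheet an odd number of times, and so $x$ lies in a far side. Only finitely many sheets meet that path. Therefore $\{g<0\}$ is covered by the maximal far sides, which are pairwise disjoint.

For the rest of this subsection, $\kappa>0$. Part (a) below is a standard rolling-ball property; see [11] for arguments of this type.

**Lemma 2.3.** Let $y\in S$ be at distance $\rho$ from the line $\mathbb Ru$.

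(a) The set $\mathbb B(y+R\nu(y),R)\cap\mathbb B$ lies in $E$, and $\mathbb B(y-R\nu(y),R)$ misses $E\cup S$.

(b) $E\subset\mathcal C(u,\beta)$.

(c) The angle between $\nu(y)$ and $u$ is at most $\arcsin(\kappa\rho)$.

*Proof.* A unit speed geodesic $\xi$ of $S$ has $|\xi''|\le\kappa<1$, so $|\xi|^2$ is convex. Any two points of $S$ are joined by a shortest path within a compact set $S\cap\{|x|\le r\}$, for some $r<1$. By convexity, short geodesics between points of this set stay in it, so the path is a geodesic.

Its length is less than $\pi R$. Otherwise a subarc of length $\pi R$ would advance by at least $\int_{-\pi R/2}^{\pi R/2}\cos(\kappa s)\,ds=2R>2$ in the direction of its middle tangent.

(a) Let such a geodesic start at $y$. Put $a=y\pm R\nu(y)$ and $G=(|\xi-a|^2-R^2)/2$. Then $G(0)=G'(0)=0$ and

$$G''\ge1-\kappa|\xi-a|\ge\tfrac12\big(1-\kappa^2|\xi-a|^2\big)=-\kappa^2G.$$

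It follows that

$$G(s)=R\int_0^s\sin(\kappa(s-t))\,(G''+\kappa^2G)(t)\,dt\ge0.$$

So both open balls miss $S$. Their intersections with $\mathbb B$ are convex, and each therefore lies on the side that it enters at $y$.

(b) Apply (a) at $z$, where $\nu(z)=u$ and $|z|\ge\delta$.

(c) Join $z$ to $y$ by a geodesic $\xi$ of length $s<\pi R$. Then $\xi'(0)\perp u$, and $\langle\xi(t),\xi'(0)\rangle\ge R\sin\kappa t$ for $t\le s$. Since $|\xi|<R$, this gives $\kappa s<\pi/2$ and $\sin\kappa s\le\kappa\rho$. The normal turns by at most $\kappa s$ along $\xi$. □

We call $\mathbb B(y+R\nu(y),R)$ an *inner ball* of $E$, and its intersection with the unit sphere its *trace*. Inner balls of disjoint far sides have disjoint traces.

**Lemma 2.4.** Suppose that $E$ contains a point $tu+(\sin\vartheta)w$, where $w\perp u$ is a unit vector and $0<\vartheta<\pi/2$.

(a) $E$ contains every point of $\mathcal C(u,\vartheta)$ in the half-plane $\mathbb Ru+\mathbb R_{\ge0}w$.

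(b) Every point of $E$ lies in an inner ball. The trace of every inner ball is a spherical cap whose angular radius lies in $[c\vartheta,\pi/2)$.

*Proof.* (a) We have $0<t<\cos\vartheta$. Choose $\epsilon>0$ with $t\le\cos\vartheta-\epsilon\sin\vartheta$. From the given point, move in direction $u$ to the graph of $F_\vartheta(\rho)-\epsilon\rho$. Follow this graph towards the axis, and then move in direction $u$ to the target point. The path stays in $\mathbb B$.

Its velocity is $u$ or $(\tan\varphi+\epsilon)u-w$, where $\sin\varphi=\kappa\rho$. By Lemma 2.3(c), the velocity has positive inner product with $\nu$ at any point of $S$. Hence the path cannot leave $E$.

(b) From $x\in E$, move in direction $-u$ until first meeting $S$, at $y=x-\tau u$. By Lemma 2.3(b) and (c), such a point exists and $0<\tau<\sqrt{1-\rho^2}\le\langle\nu(y),u\rangle$. Therefore $|x-y-R\nu(y)|<R$.

Now let $p=y+R\nu(y)$ be the centre of any inner ball, and put $\Delta=1-|z|$. Lemma 2.3(a) gives $|p|\ge R$ and $|y-R\nu(y)|\ge R-|z|$. By the parallelogram law,

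$$|p|^2\le2+2R^2-(R-1+\Delta)^2\le(R+1)^2-2(R-1)\Delta.$$

The angular radius $a$ of the trace satisfies $\cos a=(1+|p|^2-R^2)/(2|p|)>0$, and

$$1-\cos a=\frac{(R+1-|p|)(R-1+|p|)}{2|p|}\ge c\Delta.$$

By (a), $E$ contains $(R-m(\vartheta))u$. Thus

$$\Delta\ge1+m(\vartheta)-R=\frac{2m(\vartheta)(1-\cos\vartheta)}{1+m(\vartheta)+R}\ge c\vartheta^2,$$

which gives $a\ge c\vartheta$. □

## 3 Results

We state the main theorem, construct the extremal classifiers, and then prove that nothing does asymptotically worse.

### 3.1 The worst-case probability of misclassification

**Definition 3.1.** For $|y|\le1$, put $h(y)=2y^2/(1+\sqrt{1-\kappa^2y^2})$, and let

$$T=\Big\{(t,y):\ t^2+y^2<1,\quad t>\cos\beta+\frac{\kappa}{1-\kappa\delta}\,h(y)\Big\}.$$

This is a nonempty open convex set, symmetric about the $t$-axis. The *packing angle* is

$$\gamma=\sup_{(t,y)\in T}\arctan(y/t).$$

For $\kappa>0$ the coefficient of $h$ is $1/m(\beta)$. For $\kappa=0$ we have $\gamma=\beta$. Section 4 gives $\gamma$ in closed form.

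**Theorem 3.2.** Fix $0<\delta<1$ and $0\le\kappa<2\delta/(1+\delta^2)$.

(i) If $\gamma>\pi/4$, put $N^*=1+1/|\cos2\gamma|$. Then

$$\lceil N^*\rceil-1\le\liminf_{d\to\infty}\frac{P_d}{q_d}\le\limsup_{d\to\infty}\frac{P_d}{q_d}\le\lfloor N^*\rfloor.$$

In particular, $P_d/q_d\to\lfloor N^*\rfloor$ whenever $N^*$ is not an integer.

(ii) If $\gamma=\pi/4$, then $P_d/q_d\to\infty$.

(iii) If $\gamma<\pi/4$, then $P_d\ge e^{cd}q_d$ for all large $d$.

The lower bounds remain true if we require $\lambda^*\le\kappa$. For $\kappa>0$ we may also require $g$ to be a tanh network with one hidden layer of unrestricted width.

The intuition is that a cap of angular radius $\beta$ can be squeezed in a few directions at almost no cost in volume. The curvature bound allows it to be squeezed down to angular radius $\gamma$, and no further.

Sections 3.2 to 3.5 treat $\kappa>0$, and Section 3.6 treats $\kappa=0$.

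### 3.2 Classifiers with many sheets

The set $T$ comes from the following computation.

**Lemma 3.3.** Fix $u$ and $\vartheta$, and write $m=m(\vartheta)$. For a unit vector $n$, let

$$K(n)=\mathbb B(-mu+2Rn,R).$$

This ball touches $D(u,\vartheta)$ from outside at $-mu+Rn$. Let $e\perp u$ be a unit vector, let $|x|\le1$, and put $t=\langle x,u\rangle$ and $y=\langle x,e\rangle$. Then $x\in K(n)$ for some $n\perp e$ if and only if

$$m(t-\cos\vartheta)>h(y)+\tfrac12(1-|x|^2).\tag{3.1}$$

In that case we may take $n$ in the direction of $x-ye+mu$, and then $|-mu+Rn|<|x|$.

*Proof.* Put $s=|x+mu|^2$ and

$$Z=\tfrac12(s-R^2)=m(t-\cos\vartheta)-\tfrac12(1-|x|^2).$$

We have $x\in K(n)$ exactly when $4R\langle x+mu,n\rangle>s+3R^2$. Among unit vectors $n\perp e$, the stated choice maximizes the inner product, with value $\sqrt{s-y^2}$. So the condition is

$$4R\sqrt{s-y^2}>s+3R^2.\tag{3.2}$$

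After squaring, this reads $y^2<Z-\kappa^2Z^2/4$. The right side is increasing for $Z<2R^2$ and equals $y^2$ at $Z=h(y)$. Since $Z<m<2R^2$, we obtain (3.1).

If (3.1) holds, then $s>R^2$, and (3.2) gives $x-ye=-mu+\lambda n$ with $\lambda>R$. The norm of $-mu+\lambda n$ increases for $\lambda>m$, which proves the last claim. □

**Proposition 3.4.** For every $\theta\in(2\gamma,\pi]$ there is $c>0$ such that the following holds for large $d$. If $2\le k\le e^{cd}$ and $k\le A(d,\theta)$, then $P_d\ge(1-e^{-cd})\,k\,q_d$.

*Proof.* Write $m=m(\beta)$, and take unit vectors $u_1,\dots,u_k$ with pairwise angles at least $\theta$. For each pair, choose a plane containing $u_i$ and $u_j$. Let $e_{ij}$ be a unit vector in it orthogonal to $u_i$. For a small $\eta>0$, define

$$Q_i=\{v:\ |\langle v,e_{ij}\rangle|\le\eta\langle v,u_i\rangle\text{ for all }j\ne i\},$$

$$\Gamma_i=\{-mu_i+2Rn:\ n\in Q_i,\ |n|=1\},\qquad f_i=\operatorname{dist}(\cdot,\Gamma_i),\qquad U_i=\{f_i<R\}.$$

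Each $U_i$ misses $D(u_i,\beta)$, which contains $\mathbb B(0,\delta)$.

*Disjointness.* Let $x\in\overline{U_i}\cap\overline{\mathbb B}$, and use the notation of Lemma 3.3 with $u=u_i$, $e=e_{ij}$ and $\vartheta=\beta$. Then

$$4R\big(\sqrt{s-y^2}+\eta\big)\ge s+3R^2.$$

For $\eta=0$, the computation in that lemma puts $(t,y)$ in $\overline T$. The inequality involves only the three bounded numbers $t$, $y$ and $|x|$. By compactness, for a small $\eta$ independent of $d$, the vector $(t,y)$ is nonzero and makes an angle less than $\theta/2$ with the $t$-axis.

Thus the projection of $x$ to the chosen plane is at angle less than $\theta/2$ from $u_i$. It cannot also be at such an angle from $u_j$. So the sets $\overline{U_i}\cap\overline{\mathbb B}$ are disjoint.

*Volume.* An interior point $x$ of $\mathcal C(u_i,\beta)$ has $R<|x+mu_i|<3R$. It therefore lies in $U_i$ if $x+mu_i\in Q_i$, and for this it suffices that $|\langle x,e_{ij}\rangle|\le\eta m$ for all $j$.

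The cap is invariant under rotations about $u_i$. By the standard tail bound on the sphere, the condition fails on a fraction at most $2k\exp(-(d-1)\eta^2m^2/2)$ of the cap. This is less than $e^{-cd}$ if $c$ is small and $d$ is large.

*Curvature.* With $\tilde x=x+mu_i$, we have

$$f_i(x)^2=|\tilde x|^2+4R^2-4R\max\{\langle\tilde x,n\rangle:\ n\in Q_i,\ |n|=1\}.$$

If $f_i(x)<2R$, the maximum is positive. The maximizer is then unique, because $Q_i$ is a convex cone and the normalized sum of two maximizers would do better. So every point at distance less than $2R$ from $\Gamma_i$ has a unique nearest point in $\Gamma_i$.

By Federer's theorem [4, Theorem 4.8], this has the following consequence. If $0<f_i(x)<2R$, the nearest point is $p$, and $v=(x-p)/|x-p|$, then $\mathbb B(p+2Rv,2R)$ misses $\Gamma_i$. Hence

$$2R-|x'-p-2Rv|\le f_i(x')\le|x'-p|\qquad\text{for all }x',$$

with equality at $x'=x$. These barriers show that near $\{f_i=R\}$ the function $f_i$ is $C^{1,1}$, with $|\nabla f_i|=1$ and $\|\nabla^2f_i\|_{\rm op}\le1/(R-|f_i-R|)$ almost everywhere.

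*Smoothing.* Let $g_0=\min_if_i-R$. Near each of its zeros in $\overline{\mathbb B}$, it agrees with a single $f_i-R$. Fix $\lambda>1$ and put $g(x)=(g_0*\phi)(x/\lambda)$, where $\phi$ is a radial mollifier.

If $\phi$ has small enough support, then $g>0$ on the closed ball of radius $\delta$, and $\|\nabla^2g\|_{\rm op}<\kappa|\nabla g|$ at all zeros in $\overline{\mathbb B}$. Shrinking the support and letting $\lambda\to1$ loses arbitrarily little of the volume of $\mathbb B\cap\bigcup_iU_i$. □

These last inequalities are strict, so they survive a small $C^2$ perturbation. Tanh networks with one hidden layer are dense in $C^2$ on compact sets [7], so the examples can be taken to be such networks.

### 3.3 Counting the large sheets

Assume now that $\gamma>\pi/4$, and put $N=\lfloor N^*\rfloor\ge2$. Consider any family of sheets with pairwise disjoint far sides $E_i$ and axes $u_i$.

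**Definition 3.5.** Let $G_i(\vartheta)$ be the set of unit vectors $w\perp u_i$ such that $E_i$ contains a point $tu_i+(\sin\vartheta)w$. Let $M(\vartheta)$ be the sum over $i$ of the normalized spherical measures of the sets $G_i(\vartheta)$.

By Lemma 2.4(a), $M$ is nonincreasing. Lemma 2.3(b) and (2.1) give

$$\sum_i\mathbb P(X\in E_i)\le\int_0^{\sin\beta}M(\arcsin\rho)\,\omega_d(\rho)\,d\rho.\tag{3.3}$$

We estimate $M$ by averaging. Let $v$ be a uniform unit vector, and let $w_i(v)$ be its normalized projection to $u_i^\perp$. This projection is uniform and independent of $\angle(v,u_i)$. So for any interval $I$ of angles and any unit vector $u$,

$$M(\vartheta)\,\mathbb P(\angle(v,u)\in I)=\mathbb E\,\#\{i:\ \angle(v,u_i)\in I,\ w_i(v)\in G_i(\vartheta)\}.\tag{3.4}$$

**Lemma 3.6.** If $\beta_1<\beta$ is fixed close enough to $\beta$, then $M(\beta_1)\le N+o(1)$ as $d\to\infty$, uniformly over admissible classifiers.

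*Proof.* Take $I=[\pi/2-\eta,\pi/2+\eta]$ in (3.4). Its probability tends to $1$. It therefore suffices to show that no $N+1$ sheets have vectors $w_i\in G_i(\beta_1)$ within distance $\eta$ of one unit vector $v$, provided $\eta$ and $\beta-\beta_1$ are small.

Suppose that they do. In the rest of this proof, $o(1)$ refers to $\eta\to0$ and $\beta_1\to\beta$, uniformly in $d$ and the classifier. Write $m=m(\beta)$.

Define $\alpha_0\le\pi/3$ by $\cos2\alpha_0=-1/N$. Since $N+1>N^*$, we have $\alpha_0<\gamma$. So we can fix $r$ with $(r\cos\alpha_0,r\sin\alpha_0)\in T$, and then fix $r'>0$ with

$$0<\tfrac12(1-r^2-r'^2)<m(r\cos\alpha_0-\cos\beta)-h(r\sin\alpha_0).$$

Two of the axes, $u_i$ and $u_j$, make an angle $2\alpha\le2\alpha_0$. Let $b$ be their unit bisector, and put $x=rb+r'v$. We show that $x\in E_i$. The same argument gives $x\in E_j$, which is a contradiction.

The vector $v$ is almost orthogonal to $u_i$ and $u_j$. Hence

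$$|x|^2=r^2+r'^2+o(1),\qquad\langle x,u_i\rangle=r\cos\alpha+o(1),\qquad\langle x,w_i\rangle=r'+o(1).$$

The component of $x$ orthogonal to $u_i$ and $w_i$ has length at most $r\sin\alpha+o(1)$. Write it as $ye$, with $e$ a unit vector orthogonal to both. Then (3.1) holds for $u=u_i$ and $\vartheta=\beta$, with a gap bounded below.

By Lemma 3.3 and compactness in $(t,y,|x|)$, the point $x$ lies in a ball $K(n)$, at distance at least $c$ from its boundary. The contact point $x_0=-mu_i+Rn$ lies in the half-plane $\mathbb Ru_i+\mathbb R_{\ge0}w_i$, and $|x_0|\le1-c$.

The point $x_0+(m-m(\beta_1))u_i$ belongs to $\mathcal C(u_i,\beta_1)$. By Lemma 2.4, it lies in an inner ball $\mathbb B(p,R)$ of $E_i$. Within $\mathbb B$, this ball misses $D(u_i,\beta)$, whose boundary contains $x_0$. Thus $p=x_0+Rn'+o(1)$ for a unit vector $n'$.

Fix a small $\lambda>0$, so that $x_1=x_0+\lambda(n'-n)$ lies in $\mathbb B$. Direct expansion gives

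$$|x_1-(x_0-Rn)|^2=|x_1-(x_0+Rn')|^2=R^2-\lambda(R-\lambda)|n'-n|^2.$$

If $n'\ne n$, then $x_1\in D(u_i,\beta)$, and so $x_1\notin\mathbb B(p,R)$. This forces $|n'-n|=o(1)$.

Therefore $p$ is within $o(1)$ of the centre of $K(n)$, and $x\in\mathbb B(p,R)\cap\mathbb B\subset E_i$. □

### 3.4 Counting the small sheets

There may be exponentially many small sheets. We must show that their total contribution is negligible, however close $\gamma$ is to $\pi/4$.

Since $\gamma>\pi/4$, the set $T$ contains a point $(y_1,y_1)$, where $0<y_1<1/\sqrt2$. Fix $\beta_1<\beta$ so close to $\beta$ that Lemma 3.6 applies and

$$m(\beta_1)(y_1-\cos\beta_1)>h(y_1).\tag{3.5}$$

For $0<\vartheta\le\beta_1$, put $\Theta=\arcsin(\sin\vartheta/\sin\beta_1)$. The first step carries (3.5) down to every smaller scale.

**Lemma 3.7.** There is $y\in(0,y_1]$ such that $t=\sqrt{1-2y^2}\cos\Theta+y\sin\Theta$ satisfies $m(\vartheta)(t-\cos\vartheta)>h(y)$.

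*Proof.* Put $t_1=\cos\beta_1$ and $L=(y_1-t_1)/(t_1y_1^2)>0$. From

$$\frac1{m(\vartheta)}=\frac{\sqrt{R^2-1+\cos^2\vartheta}+\cos\vartheta}{R^2-1}$$

we get $m(\vartheta)\cos\vartheta\ge m(\beta_1)t_1$. Since $h(y)/y^2$ is increasing, (3.5) gives $h(y)<Ly^2m(\vartheta)\cos\vartheta$ on $(0,y_1]$. So it suffices to arrange that $t\ge(1+Ly^2)\cos\vartheta$.

The expression

$$1-2y^2+y^2/t_1^2-(1+Ly^2)^2$$

is concave in $y^2$. It vanishes at $y=0$ and equals $1-2y_1^2>0$ at $y=y_1$, so it is nonnegative in between.

Note that $\cos^2\vartheta=\cos^2\Theta+t_1^2\sin^2\Theta$. The function $y/(1+Ly^2)$ takes the values $0$ and $t_1$ at the ends of $[0,y_1]$. We can therefore choose $y\in(0,y_1]$ with

$$\frac y{1+Ly^2}=\frac{t_1^2\sin\Theta}{\cos\vartheta}.$$

For this $y$, the nonnegativity above gives $\sqrt{1-2y^2}/(1+Ly^2)\ge\cos\Theta/\cos\vartheta$. Hence

$$\frac t{1+Ly^2}\ge\frac{\cos^2\Theta+t_1^2\sin^2\Theta}{\cos\vartheta}=\cos\vartheta.\qquad\square$$

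The second step passes from spherical boundaries to arbitrary sheets.

**Lemma 3.8.** Let $w\in G_i(\vartheta)$ and $v=(\cos\Theta)u_i+(\sin\Theta)w$. Then $E_i$ has an inner ball $\mathbb B(p,R)$ whose trace has angular radius $a$ with

$$\sin\angle(p,v)\le\sqrt2\,\sin a.$$

*Proof.* Write $u=u_i$ and $m=m(\vartheta)$. For $p\in\mathbb R^d$, put $p_v=\langle p,v\rangle$ and $\ell=(1+|p|^2-R^2)/2$. A unit vector $x$ lies in $\mathbb B(p,R)$ exactly when $\langle x,p\rangle>\ell$. Call $p$ *good* if

$$\ell\le\sqrt{(|p|^2+p_v^2)/2}.$$

For an inner ball we have $\cos a=\ell/|p|>0$, so goodness of its centre is the required inequality.

We first describe the good set. Put $R_0=\sqrt{R^2-1/2}$. Since $|p|^2=2\ell+R^2-1$, goodness is equivalent to

$$\ell-\tfrac12\le\sqrt{(R_0^2+p_v^2)/2}=\max_{\zeta^2\le1/2}\Big(\zeta p_v+R_0\sqrt{\tfrac12-\zeta^2}\Big).$$

For $\ell\ge1/2$ this follows by squaring, and for $\ell<1/2$ both conditions hold. So the good set is the union of the closed balls with centre $\zeta v$ and radius $R+r(\zeta)$, where $r(\zeta)>0$ is defined by

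$$(R+r(\zeta))^2=R^2+\zeta^2+2R_0\sqrt{\tfrac12-\zeta^2}.$$

The Cauchy–Schwarz inequality gives

$$2R_0\sqrt{\tfrac12-\zeta^2}+2(R+1)|\zeta|\le2R+1.$$

This says that $r(\zeta)\le1-|\zeta|$, and the inequality is strict at $\zeta=0$.

Next we find one good point. Take $y$ from Lemma 3.7, put $v'=(\sin\Theta)u-(\cos\Theta)w$, and let $e$ be a unit vector orthogonal to $u$ and $w$. The unit vector

$$x=\sqrt{1-2y^2}\,v+yv'+ye$$

satisfies (3.1). By Lemma 3.3, it lies in a ball $\mathbb B(p_0,R)$ with $p_0\in\operatorname{span}(u,w)$ and $|p_0+mu|=2R$. The point $p_0$ is good, because

$$\langle x,p_0\rangle\le\sqrt{\langle p_0,v\rangle^2+\tfrac12\langle p_0,v'\rangle^2}=\sqrt{\big(|p_0|^2+\langle p_0,v\rangle^2\big)/2}.$$

The triangle inequality now gives $|\zeta v+mu|+r(\zeta)\ge R$ for some $\zeta$. Since $\langle u,v\rangle\ge0$ and $r$ is even, we may take $\zeta\ge0$. Put

$$x_0=\zeta v+r(\zeta)\,\frac{\zeta v+mu}{|\zeta v+mu|}.$$

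This point lies in the half-plane $\mathbb Ru+\mathbb R_{\ge0}w$, outside $D(u,\vartheta)$. It also lies in $\mathbb B$: either $\zeta=0$ and $r(0)<1$, or the two summands are not parallel and $|x_0|<\zeta+r(\zeta)\le1$.

By Lemma 2.4, $x_0$ lies in an inner ball $\mathbb B(p,R)$ of $E_i$. Then $|p-\zeta v|<R+r(\zeta)$, so $p$ is good. □

**Lemma 3.9.** For $0<\tau<1/2$ and $0<\vartheta\le\beta_1$,

$$M(\vartheta)\le C\tau^{-2}d^2e^{C\tau d}\,\log\Big(\frac e{\sin\vartheta}\Big)\Big(\frac{\sin\beta_1}{\sin\vartheta}\Big)^{d-1},$$

where $C$ does not depend on $\tau$ or $\vartheta$.

*Proof.* Take $I=[\Theta-\tau\vartheta,\Theta]$ in (3.4). Since $\sin\beta_1\sin\Theta\le\vartheta\le\Theta$, its probability is at least $c\tau(1-\tau)^d\sin^{d-1}\Theta$.

Fix $v$. By Lemmas 3.8 and 2.4(b), each sheet counted in (3.4) has a trace with centre $\hat p_i$ on the unit sphere and radius $a_i\in[c\vartheta,\pi/2)$, such that

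$$\sin\angle(\hat p_i,v)\le\sqrt2\sin a_i+\tau\vartheta\le\sqrt2(1+C\tau)\sin a_i.$$

These traces are disjoint. Divide them into $O(\tau^{-1}\log(e/\sin\vartheta))$ classes, according to the sign of $\langle\hat p_i,v\rangle$ and an interval $[s,(1+\tau)s]$ containing $\sin a_i$.

The centres in one class are at least $2s$ apart. They lie in a Euclidean ball of radius $\sqrt2(1+C\tau)s$, because a spherical cap of radius $\psi\le\pi/2$ lies in a ball of radius $\sin\psi$. By Lemma 2.2, each class has at most $Cd^2e^{C\tau d}$ members. Substituting in (3.4) completes the proof. □

### 3.5 Proof of Theorem 3.2 for positive curvature

*Lower bounds.* The vertices of a regular simplex with $k$ vertices have pairwise angle $\arccos(-1/(k-1))$. If $\gamma>\pi/4$, this exceeds $2\gamma$ exactly when $k<N^*$. If $\gamma=\pi/4$, it does so for every $k$. If $\gamma<\pi/4$, choose $\theta\in(2\gamma,\pi/2)$, so that $A(d,\theta)$ is exponentially large. Proposition 3.4 gives the lower bound in all three cases.

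*Upper bound.* Let $\gamma>\pi/4$, and cover $\{g<0\}$ by the maximal far sides $E_i$. Put $\rho_0=(\tfrac12\sin\beta)^d$ and $\Delta_i=1-|z_i|$, where $z_i$ is the nearest point of the $i$-th sheet.

The far sides with $\Delta_i\le\rho_0$ lie in a shell of probability at most $d\rho_0=o(q_d)$. Discard them.

For a remaining sheet and $\rho\le\rho_0$, we have $\rho^2\le\Delta_i/4$. So for every unit $w\perp u_i$, the point $z_i+\tfrac12\Delta_iu_i+\rho w$ lies in $\mathbb B$ and in the inner ball at $z_i$. Thus $M(\arcsin\rho)$ is constant on $(0,\rho_0]$.

Lemma 3.9 and the bound $\omega_d(\rho)\le Cd^2\rho^{d-2}$ now give

$$\int_0^{\sin\beta_1}M(\arcsin\rho)\,\omega_d(\rho)\,d\rho\le C\tau^{-2}d^4e^{C\tau d}(\sin\beta_1)^{d-1}\log^2(e/\rho_0).$$

Since $\beta_1<\beta$ and $\log(e/\rho_0)=O(d)$, this is $o(q_d)$ for a small fixed $\tau$.

On the rest of the range in (3.3), monotonicity and Lemma 3.6 give $M\le N+o(1)$. Hence $P_d\le(N+o(1))q_d$. □

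### 3.6 Flat boundaries and spherical codes

For $\kappa=0$ we can also describe $P_d$ beyond the transition.

**Theorem 3.10.** Let $\kappa=0$ and $\beta=\arccos\delta$. For every $d\ge3$,

$$A(d,2\beta)\le\frac{P_d}{q_d}\le\pi d(d+1)\,A(d,2\beta).$$

Moreover, Theorem 3.2 holds for $\kappa=0$.

*Proof.* Given a code $u_i$ with angles at least $2\beta$, the sets $\{\langle x,u_i\rangle\ge\delta\}$ are disjoint in $\mathbb B$. Smooth the function $\min_i(\delta-\langle x,u_i\rangle)$ as in Proposition 3.4. The result is affine near each of its zeros. This gives the lower bound here, and with Section 2.2 it gives the lower bounds of Theorem 3.2.

Conversely, every sheet is a flat disc. So the maximal far sides are disjoint flat caps of angular radius at most $\beta$. A flat cap of radius $\alpha$ has volume proportional to $\int_0^\alpha\sin^d\vartheta\,d\vartheta$, and at most $A(d,2\vartheta)$ of the radii exceed $\vartheta$. Therefore

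$$\frac{P_d}{q_d}\le\frac{\int_0^\beta A(d,2\vartheta)\sin^d\vartheta\,d\vartheta}{\int_0^\beta\sin^d\vartheta\,d\vartheta}.$$

By Lemma 2.2, the numerator is at most $\pi d\,A(d,2\beta)\sin^{d+1}\beta$. The denominator is at least $\sin^{d+1}\beta/(d+1)$. This proves the upper bound.

If $\beta=\gamma>\pi/4$, choose $\beta_1<\beta$ with $\cos2\beta_1<-1/\lfloor N^*\rfloor$. Then $A(d,2\vartheta)\le\lfloor N^*\rfloor$ for $\vartheta\ge\beta_1$. By Lemma 2.2, the range $\vartheta<\beta_1$ contributes $O(d\sin^d\beta_1)$ to the numerator, which is negligible. □

To my knowledge, the exponential growth rate of $A(d,\theta)$ for $\theta<\pi/2$ is still unknown. For flat boundaries, finding the exponent of $P_d$ beyond the transition is equivalent to that problem.

## 4 Examples

### 4.1 Computing the packing angle

Let $\kappa>0$ and $m=m(\beta)$. The inner edge of $T$ lies on the ellipse $y^2=Z-\kappa^2Z^2/4$, where $Z=m(t-\cos\beta)$. If the tangent from the origin touches this ellipse inside the unit disc, then

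$$\tan^2\gamma=\frac m{\cos\beta\,(4+\kappa^2m\cos\beta)}.$$

Otherwise the supremum is reached on the unit circle, and

$$\cos\gamma=\frac{2\delta+\kappa(1+\delta^2)}{2(1+\kappa\delta)}.$$

For fixed $\kappa$, the angle $\gamma$ increases continuously from $0$ to $\pi/2$ as $\beta$ does. So every integer $N\ge2$ occurs as the limit of $P_d/q_d$.

**Example 4.1.** Take $\delta=\kappa=1/2$. Then $\cos\beta=1/4$, $\tan^2\gamma=192/131$ and $N^*=384/61$. Hence $P_d=(6+o(1))q_d$. Only two round caps of radius $\beta\approx75.5^\circ$ fit on the sphere, so the squeezed sheets triple the probability.

**Example 4.2.** For $\kappa=0$ and $\delta<1/\sqrt2$, we have $N^*=1+1/(1-2\delta^2)$. The limit of $P_d/q_d$ is $2$ for $\delta<1/2$ and $3$ for $1/2<\delta<1/\sqrt3$. The steps accumulate at $\delta=1/\sqrt2$. At $\delta=\sqrt3/2$, the ratio is the kissing number of $\mathbb R^d$ up to a factor $O(d^2)$.

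### 4.2 Comparison with the tube bound

Let $\kappa>0$, and let the boundary be the single sphere $\partial D(u,\beta)$. Its area inside $\mathbb B$ is at least that of a disc of radius $\sin\beta$. So (1.1) is at least

$$q_d\,\big(1+\kappa(1-\delta)\big)^{d+o(d)}.$$

When $\gamma>\pi/4$, the tube bound for this one sphere is therefore exponentially larger than the true probability for *any* admissible classifier, whatever the area of its boundary.

## 5 Conclusions

For fixed parameters with $\kappa<2\delta/(1+\delta^2)$ and $\gamma>\pi/4$, the tube bound can be replaced by $(\lfloor N^*\rfloor+o(1))q_d$. This needs no knowledge of the area of the boundary. When $N^*$ is not an integer, the constant cannot be improved.

The angle $\pi/4$ is the exact limit of any estimate of the form $Cq_d$. Below it, an estimate based on the nearest sheet alone can be too small by an exponential factor.

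Two questions are left open. At integer values of $N^*$, Theorem 3.2 only places the limiting ratio between $N^*-1$ and $N^*$. For $\gamma<\pi/4$ we have not found the exponential rate of $P_d$, and at zero curvature that question is the spherical code problem.
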